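\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}

\title{Solving a Parametric Finite Horizon Problem with Bilateral State
Constraints via One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
Huong, Yao, and Yen used a maximum principle to describe, in six theorems, the
local solutions of a scalar linear control problem with bilateral state
constraints, in which the maximal speed $a$ exceeds the discount rate
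$\lambda>0$. We solve that problem by one integration by parts, which writes the
excess cost of any feasible process as a sum of three nonnegative integrals. For
all admissible parameters there is exactly one local solution. It is global, and
a single formula describes it. This recovers the six theorems, and decides the
alternatives left open in them, outside one explicit region of parameters. Inside
that region five of the theorems, as stated in arXiv:1901.09718, are false, and
our formula corrects them.

\medskip
\noindent{\bf Keywords:} Linear optimal control problem, bilateral state
constraint, most rapid approach path, boundary arc, solution uniqueness.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification:} 49K15, 49J15, 49N05.
\end{quote}

\section{Introduction}

A state constraint brings a measure into the maximum principle (see
\cite{HSV} and \cite[Chapter~9]{Vinter}). Since the times at which an optimal
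trajectory meets the boundary are not known beforehand, recovering the
trajectory from the multipliers can be laborious even in dimension one.

Huong, Yao, and Yen \cite{Part1,Part2} carried out this task for a family of
discounted problems with five parameters, which they derived from an example of
Basco, Cannarsa, and Frankowska \cite{BCF}. The problem with bilateral state
constraints is called $(FP_3)$ in \cite{Part2} and is recalled in
\eqref{cost}--\eqref{system} below. The main result of that paper,
Theorems~3.8--3.13, lists one or two candidates for a local solution in each of
many parameter ranges. Its proof uses Filippov's existence theorem, the maximum
principle, the unilateral case from \cite{Part1}, and a study of contact sets
that could a priori be of Cantor type. All our references to \cite{Part1,Part2}
concern the arXiv versions of January 2019.

In the present paper $(FP_3)$ is solved directly, for all the parameter values
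admitted in \cite{Part2}. The optimal trajectory stays as high as it can until
an explicit time $\tau$, and then falls at full speed. One identity,
\eqref{key}, proves both its optimality and its uniqueness. We need no existence
theorem, no multipliers, and no result of \cite{Part1,Part2}.

The main result of \cite{Part2} cannot be proved exactly as printed, because
part of it is false. In the notation of Section~\ref{background}, put
$\rho=\lambda^{-1}\ln\frac{a}{a-\lambda}$. If
\begin{equation}\label{region}
\rho<2a^{-1}\quad\mbox{and}\quad T-t_0>\rho+a^{-1}(1-x_0),
\end{equation}
then the solution is not among the listed candidates. Example~\ref{counter}
confirms the failure by an independent computation. For all other parameters we
obtain every assertion of the six theorems, and we prove uniqueness also where
two candidates were listed.

Our starting idea is classical. A scalar integral functional that is affine in
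the velocity can be reduced, up to boundary terms, to one involving only the
state, so that trajectories can be compared pointwise. This is the basis of
Miele's use of Green's theorem \cite{Miele} and of the theory of \textit{most
rapid approach paths} of Spence and Starrett \cite{SS}, Sethi \cite{Sethi}, and
Hartl and Feichtinger \cite{HF}. The constant $\rho$ is taken from \cite{Part1},
where $T-\rho$ appears as the zero of a switching function. The step we add is
to write the boundary term at the free endpoint as an integral over
$[T-\rho,T]$. This lets one comparison cover all the parameter ranges. We are
not aware of an earlier direct solution of $(FP_3)$.

Section~\ref{background} states the problem and reduces local optimality to
global optimality. Section~\ref{main} solves the problem and compares the answer
with \cite{Part2}. Section~\ref{conclusions} sums up.

\section{Background Materials}\label{background}

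\subsection{Notations and Definitions}

Throughout, $a>\lambda>0$, $T>t_0\geq0$, and $x_0\in[-1,1]$. Problem $(FP_3)$
asks to minimize
\begin{equation}\label{cost}
J(x,u)=-\int_{t_0}^{T}e^{-\lambda t}\big(x(t)+u(t)\big)\,dt
\end{equation}
over the \textit{feasible processes}. These are the pairs of an absolutely
continuous function $x$ and a measurable function $u$ on $[t_0,T]$ such that
\begin{equation}\label{system}
x(t_0)=x_0,\qquad \dot x=-au\ \mbox{ and }\ |u|\leq1\ \mbox{ a.e.},\qquad
|x(t)|\leq1\ \mbox{ for all } t.
\end{equation}
Controls that agree almost everywhere are identified, so $x$ determines $u$.

\begin{Definition}
A feasible process is a \textit{global solution} if it minimizes $J$ among all
feasible processes. It is a \textit{local solution} if it does so among those
within some positive distance of it. The distance between $(x,u)$ and $(y,v)$ is
$\|x-y\|_{W^{1,1}}=\int_{t_0}^T|\dot x-\dot y|\,dt$.
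\end{Definition}

In \cite{Part2} the accumulated cost is appended to the state before the
$W^{1,1}$ norm is taken. The distance matters only in the next lemma, whose
proof is valid for both conventions, since the accumulated cost is linear in
$(x,u)$.

\subsection{Local and Global Solutions}

We recall a standard consequence of convexity.

\begin{Lemma}\label{locglob}
Every local solution of $(FP_3)$ is a global solution.
\end{Lemma}

\begin{proof}
Let $(x,u)$ be a local solution and let $(y,v)$ be feasible. For
$\theta\in(0,1)$ the process $(1-\theta)(x,u)+\theta(y,v)$ is feasible, and its
distance from $(x,u)$ is proportional to $\theta$. For small $\theta$ we thus
have $J(x,u)\leq(1-\theta)J(x,u)+\theta J(y,v)$, that is, $J(x,u)\leq J(y,v)$.
\end{proof}

\section{The Control Problem with Bilateral State Constraints}\label{main}

We keep the following constants of \cite{Part2}:
\[
\rho=\frac1\lambda\ln\frac{a}{a-\lambda},\qquad
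\rho_1=\frac{1+x_0}{a},\qquad \rho_2=\frac{1-x_0}{a},\qquad
t_\zeta=\frac{T+t_0-\rho_1}{2}.
\]
Since $e^{\lambda\rho}-1=\lambda/(a-\lambda)$, we have
\begin{equation}\label{window}
e^{-\lambda T}=(a-\lambda)\int_{T-\rho}^{T}e^{-\lambda t}\,dt.
\end{equation}

\subsection{Solution Existence and Uniqueness}

Define
\begin{equation}\label{tau}
\tau=\max\big\{T-\rho,\ t_0,\ T-2a^{-1},\ t_\zeta\big\}\in[t_0,T),
\end{equation}
\begin{equation}\label{xbar}
\bar x(t)=
\begin{cases}
\min\{1,\ x_0+a(t-t_0)\},\quad & t\in[t_0,\tau]\\
\bar x(\tau)-a(t-\tau), & t\in(\tau,T],
\end{cases}
\end{equation}
and $\bar u=-a^{-1}\dot{\bar x}$. Thus the descent begins at $T-\rho$, unless
the initial time or the lower state bound forces it to begin later.

\begin{Proposition}\label{comparison}
The process $(\bar x,\bar u)$ is feasible, and $J(x,u)>J(\bar x,\bar u)$ for
every other feasible process $(x,u)$.
\end{Proposition}

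\begin{proof}
The function $\bar x$ is continuous and piecewise affine with slopes in
$\{a,0,-a\}$, so $|\bar u|\leq1$. It moves monotonically from $x_0$ up to
$\bar x(\tau)\leq1$, and then down to
\begin{equation}\label{end}
\bar x(T)=-1+a\min\big\{\tau-(T-2a^{-1}),\ 2(\tau-t_\zeta)\big\}\geq-1.
\end{equation}
Hence $(\bar x,\bar u)$ is feasible.

Let $(x,u)$ be feasible and put $w=\bar x-x$. As $w(t_0)=0$ and
$\bar u-u=-a^{-1}\dot w$, integration by parts gives
\[
a\big[J(x,u)-J(\bar x,\bar u)\big]
=\int_{t_0}^Te^{-\lambda t}(aw-\dot w)\,dt
=(a-\lambda)\int_{t_0}^Te^{-\lambda t}w\,dt-e^{-\lambda T}w(T).
\]
Substituting \eqref{window} and splitting both integrals at $\tau$, we obtain
\begin{equation}\label{key}
\begin{split}
\frac{a}{a-\lambda}\big[J(x,u)-J(\bar x,\bar u)\big]
={}&\int_{t_0}^{\tau}e^{-\lambda t}w(t)\,dt
+\int_{\tau}^{T}e^{-\lambda t}\big[w(t)-w(T)\big]\,dt\\
&+\int_{T-\rho}^{\tau}e^{-\lambda t}\big[-w(T)\big]\,dt.
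\end{split}
\end{equation}
The last integral makes sense even if $T-\rho<t_0$. All three integrals are
nonnegative:
\begin{itemize}
\item On $[t_0,\tau]$ we have $w\geq0$, because $x(t)\leq1$ and
$x(t)\leq x_0+a(t-t_0)$.
\item On $[\tau,T]$ we have $\dot w=a(u-1)\leq0$ a.e., so $w(t)\geq w(T)$.
\item The third integral vanishes if $\tau=T-\rho$. Otherwise $\tau>T-\rho$, and
it suffices to check that $w(T)\leq0$. If $\tau=t_0$, the previous item gives
$w(T)\leq w(t_0)=0$. If $\tau=T-2a^{-1}$ or $\tau=t_\zeta$, then \eqref{end}
gives $\bar x(T)=-1\leq x(T)$.
\end{itemize}
Therefore $J(x,u)\geq J(\bar x,\bar u)$. If equality holds, the first two
integrands, being continuous and nonnegative, vanish identically. Then $w$ is
zero on $[t_0,\tau]$ and constant on $[\tau,T]$, so $x=\bar x$.
\end{proof}

\subsection{Synthesis of the Optimal Processes}

The problem is now solved. To display the possible shapes of \eqref{xbar}, put
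$L=T-t_0$ and $r=\min\{\rho,2a^{-1}\}$.

\begin{Theorem}\label{synthesis}
For any $a>\lambda>0$, $T>t_0\geq0$, and $x_0\in[-1,1]$, the process
$(\bar x,\bar u)$ defined by \eqref{tau}--\eqref{xbar} is the only local
solution and the only global solution of $(FP_3)$. Exactly one of the following
situations occurs.
\begin{description}
\item[\rm(a)] $L\leq\min\{r,\rho_1\}$. Then
\begin{equation}\label{A}
\bar x(t)=x_0-a(t-t_0),\quad t\in[t_0,T].
\end{equation}
\item[\rm(b)] $\rho_1<L\leq2r-\rho_1$. Then
\begin{equation}\label{B}
\bar x(t)=
\begin{cases}
x_0+a(t-t_0),\quad & t\in[t_0,t_\zeta]\\
-1-a(t-T), & t\in(t_\zeta,T].
\end{cases}
\end{equation}
\item[\rm(c)] $\max\{r,2r-\rho_1\}<L\leq r+\rho_2$. Then
\begin{equation}\label{C}
\bar x(t)=
\begin{cases}
x_0+a(t-t_0), & t\in[t_0,T-r]\\
x_0-a\big(t+t_0-2(T-r)\big),\quad & t\in(T-r,T].
\end{cases}
\end{equation}
\item[\rm(d)] $L>r+\rho_2$. Then
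\begin{equation}\label{D}
\bar x(t)=
\begin{cases}
x_0+a(t-t_0), & t\in[t_0,t_0+\rho_2]\\
1, & t\in(t_0+\rho_2,T-r]\\
1-a(t-T+r),\quad & t\in(T-r,T].
\end{cases}
\end{equation}
\end{description}
\end{Theorem}

\begin{proof}
The first assertion follows from Proposition~\ref{comparison} and
Lemma~\ref{locglob}. Since $r\leq2a^{-1}=\rho_1+\rho_2$, we have
$\max\{r,2r-\rho_1\}\leq r+\rho_2$. So the four ranges partition $(0,+\infty)$,
range (b) being empty when $r\leq\rho_1$. By \eqref{tau},
\[
\tau-t_0=\max\big\{0,\ (L-\rho_1)/2,\ L-r\big\}.
\]
This equals $0$ in (a), $(L-\rho_1)/2\leq r-\rho_1\leq\rho_2$ in (b),
$L-r\leq\rho_2$ in (c), and $L-r>\rho_2$ in (d). As the line $x_0+a(t-t_0)$
reaches $1$ at time $t_0+\rho_2$, formula \eqref{xbar} becomes
\eqref{A}--\eqref{D}, respectively.
\end{proof}

\subsection{Comparison with the Earlier Synthesis}

This subsection matches Theorem~\ref{synthesis} with Theorems~3.8--3.13 of
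\cite{Part2}. It is not needed for the proof above.

\medskip
{\bf Case 1:} \textit{$\rho\geq2a^{-1}$.} Here $r=2a^{-1}\geq\rho_1$ and
$2r-\rho_1=r+\rho_2=a^{-1}(3-x_0)$. Situation (c) does not occur, and (a), (b),
(d) give the three assertions of \cite[Theorem~3.8]{Part2}. At the dividing
value $L=a^{-1}(3-x_0)$, formulas \eqref{B} and \eqref{D} coincide.

\medskip
{\bf Case 2:} \textit{$\rho<2a^{-1}$ and $L\leq\rho+\rho_2$.} Here $r=\rho$. The
table lists every item of \cite[Theorems~3.9--3.13]{Part2} that concerns this
case, under the formula which Theorem~\ref{synthesis} gives for its range of
$L$.

\begin{center}
\begin{tabular}{c|c|c|c|c}
Theorem in \cite{Part2} & Hypothesis & \eqref{A} & \eqref{B} & \eqref{C}\\
\hline
3.9  & $\rho_1=0$                & --  & (a) & (b), (c)$^*$\\
3.10 & $\rho<\rho_1<\rho+\rho_2$ & (a) & --  & (b), (c), (d), (e)$^*$\\
3.11 & $\rho_1=\rho+\rho_2$      & (a) & --  & (b), (c)$^*$\\
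3.12 & $\rho_1>\rho+\rho_2$      & (a) & --  & (b)\\
3.13 & $0<\rho_1\leq\rho$        & (a) & (b) & (c), (d)$^*$
\end{tabular}
\end{center}

A starred item concerns this case only for $L=\rho+\rho_2$, when the switching
time $T-\rho$ in \eqref{C} equals $t_0+\rho_2$. In each item, our formula is the
trajectory stated in \cite{Part2}, or one of the two stated there. So all these
assertions hold, and the other candidate, where there is one, is not a local
solution.

\medskip
{\bf Case 3:} \textit{$\rho<2a^{-1}$ and $L>\rho+\rho_2$}, which is
\eqref{region}. By \eqref{D}, the solution equals $1$ on the nondegenerate
interval $[t_0+\rho_2,T-\rho]$ and ends at $1-a\rho>-1$. Each candidate offered
for these parameters in \cite[Theorems~3.9--3.13]{Part2} either ends at $-1$ or
touches the level $1$ only at $t_0+\rho_2$. Hence the five theorems fail
throughout this case, and \eqref{D} with $r=\rho$ must replace their
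conclusions.

\medskip
The failure can be checked without Theorem~\ref{synthesis}.

\begin{Example}\label{counter}
Take $a=2$, $\lambda=1$, $t_0=0$, $T=2$, and $x_0=1$, so that $\rho=\ln2$,
$\rho_1=1$, and $\rho_2=0$. For $s\in[1,2]$, let $u^s=0$ on $[0,s]$ and $u^s=1$
on $(s,2]$. The trajectory $x^s(t)=\min\{1,1-2(t-s)\}$ is feasible. According to
\cite[Theorem~3.12(g)]{Part2}, the unique solution corresponds to $s=1$.
However,
\[
J(x^s,u^s)=-\int_0^se^{-t}\,dt-2\int_s^2e^{-t}(1-t+s)\,dt
=e^{-s}-1-2(2-s)e^{-2}.
\]
The derivative $2e^{-2}-e^{-s}$ is negative on $[1,2-\ln2)$. So the process with
$s=1$ is not even a local solution.
\end{Example}

\begin{Remark}
The discrepancy enters \cite{Part2} in Subcase~1c. On the basis of the
unilateral analysis in \cite{Part1}, a solution that avoids the level $-1$ is
taken there to leave the level $1$ as soon as it arrives. Our argument also
settles the unilateral problem, where $x_0\leq1$ and the only state constraint
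is $x\leq1$. Indeed, with $\tau=\max\{T-\rho,t_0\}$, the proof of
Proposition~\ref{comparison} needs no lower bound on the state, and
Lemma~\ref{locglob} is unchanged. The unique local solution is then
\eqref{xbar} with this $\tau$. Whenever $L>\rho+\rho_2$, it remains at the level
$1$ from $t_0+\rho_2$ until $T-\rho$.
\end{Remark}

\section{Conclusions}\label{conclusions}

For $a>\lambda>0$, any finite horizon, and any initial state in $[-1,1]$,
problem $(FP_3)$ has exactly one local solution, which is global and is given by
\eqref{tau}--\eqref{xbar}. The proof consists of the identity \eqref{key}, three
sign checks, and the convexity of the problem. It establishes and sharpens the
synthesis of \cite{Part2} outside the region \eqref{region}, and corrects it
inside that region.

\end{document}
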